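# Optimal Rates for Safe Output Regulation of Unknown Strict-Feedback Linear Systems with Input Delay and Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how closely an unknown strict-feedback linear system can follow a reference from one side when only the tracking error is measured, in white noise. The plant, input delay, exosystem and initial state lie in an arbitrary known compact set. The control direction is known, the input is unconstrained, and there is no process noise. With a prescribed probability, the error must stay nonnegative at all times after the delay and a short recovery period. There are three regimes. If the plant has a pole in the open right half-plane, the optimal error envelope grows like $\sqrt{\log t}$. Otherwise it decays like $\sqrt{(\log t)/t}$ if the exosystem has room for an unused sinusoid, and like $\sqrt{(\log\log t)/t}$ if it does not. One controller attains all three rates, for any known noise intensity, without knowing the regime or measuring the actuator state. No safe controller has a better rate at any interior model of the uncertainty set. The results are applied to vehicle platooning.

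## I. Introduction

### A. Output regulation

The internal model principle [2] solves tracking and disturbance rejection for a known exosystem, and adaptive designs cover exosystems of unknown order [3]. Li and Weiss [4] recently treated an unknown harmonic exosystem under Gaussian process and measurement noise. Their multivariable plant is known, no safety constraint is imposed, and the limiting mean-square error is linear in the noise covariances. It is also well known that stabilizing unstable poles through a noisy channel has a nonvanishing cost [5].

### B. Delay compensation

Predictor feedback compensates long input delays [6]. Its delay-adaptive version is global when the actuator state is measured and local when that state is estimated [7]. Dinh *et al.* [8] certify stabilization of discrete-time plants with unknown delay from data with bounded errors.

### C. Safety-critical control

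Nonovershooting control [9] and control barrier functions [10] enforce one-sided constraints. Zhao, Wang and Lan [1] combined these tools with dynamic mode decomposition to obtain safe output regulation with an unknown plant, disturbance model and delay. Their work is our starting point.

The guarantees in [1] rest on exact identification from noiseless data and on a measured actuator state. Noise is examined by simulation, with standard deviation $3.81\times10^{-10}$ in the output-feedback case. With persistent noise, identification never finishes, while regulation drives the output toward the boundary of the safe set. It is therefore unclear whether safety and convergence remain compatible, and at what rate.

For static maps, Anbar [11] showed how to approach a root with only finitely many overshoots. Iterated logarithms are classical in sequential testing and estimation [12], [13].

### D. Data-driven prediction

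Exponential sums can be extrapolated without separation of their exponents [14], [15]. Recent developments include [16], [17]. Our Lemma 1 is an inequality of this type. It uses the rational structure of Fourier coefficients, which was exploited for exact recovery in [18]. We also borrow the ideas of discarding falsified models [19] and of alternating identification with cautious redesign [20]. The lower bounds use the second-moment method of detection theory [21].

### E. Main contributions

We consider the plant class of [1], with a known compact uncertainty set and control direction, the constraint $e\ge0$, and white measurement noise.

1. We construct one controller that is safe on the infinite horizon with probability at least $1-\delta$ and attains the three rates in (5) (Theorem 1). Unlike the output-feedback design in [1], it needs no actuator-state measurement, known input gain, simple eigenvalues or rank condition.
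2. We prove matching lower bounds for every safe controller at every interior model (Theorem 2). For such models and $\delta<1/2$, safe asymptotic regulation is possible exactly when the plant has no pole in the open right half-plane. Repeated imaginary poles and resonance with the exosystem are allowed.
3. If the uncertainty set contains no exponentially unstable plant, the asymptotic upper and lower bounds differ by a factor depending only on the orders of the plant and exosystem.

The controller is designed to establish these rates. Its constants and initial input are large, and we make no claim of computational efficiency.

### F. Organization

Sec. II states the problem. Sec. III gives the controller and the upper bounds, and Sec. IV gives the lower bounds. Sec. V treats platooning and Sec. VI concludes. The lemmas are proved in the Appendix.

### G. Notation

- We write $\partial=\mathrm d/\mathrm dt$. Primes label models and never denote derivatives.
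- If $Q(\partial)f=0$ and $\Gamma$ is a set of roots of $Q$, then $f_\Gamma$ is the sum of the terms $ct^je^{\lambda t}$ of $f$ with $\lambda\in\Gamma$.
- Constants $C$ depend only on the numbers $n,m,\kappa$ defined below. Constants $K$ may depend on all the known data, but not on the true model or the noise path. Both may change from line to line.

## II. Problem Formulation

### A. Considered plant

The plant and exosystem are
$$\dot X=AX+BU(t-D)+\bar GV,\qquad \dot V=SV,\qquad e=x_1-\bar P_rV. \tag{1}$$
Here $A\in\mathbb R^{n\times n}$ is lower Hessenberg with unit superdiagonal, $B=(0,\dots,0,b)^\top$, and $U(t)=0$ for $t<0$. The matrix $S=\operatorname{diag}(S_d,S_r)$ has order $m=n_d+n_r\ge1$ and imaginary spectrum. Its reference block $S_r$ is known.

Put $Z=(e,\partial e,\dots,\partial^{n-1}e)^\top$. As in [1], $Z=T_zX+T_vV$ with $T_z$ invertible. One more differentiation and the Cayley–Hamilton theorem give
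$$p(\partial)e(t)=bU(t-D)+w(t),\qquad q(\partial)w=0, \tag{2}$$
where $p$ and $q=q_dq_r$ are the characteristic polynomials of $A$ and $S$, and $w$ is a linear function of $V$.

A *model* is a tuple $\theta=(p,b,D,q,z,v)$, where $z=Z(0)$ and $v=(\partial^jw(0))_{0\le j<m}$. We write $e_\theta[U]$ for the solution of (2). Fix $\bar D,\Omega>0$. Let $\mathcal Q$ be the set of polynomials $q_dq_r$ with $q_d$ real, monic, of degree $n_d$, and with roots in $\mathrm i[-\Omega,\Omega]$.

**Assumption 1.** The true model belongs to a known compact set $\Theta$, on which $b>0$, $0\le D\le\bar D$ and $q\in\mathcal Q$.

The only measurement is
$$\mathrm dY=e\,\mathrm dt+\sigma\,\mathrm dW,\qquad Y(0)=0, \tag{3}$$
where $W$ is a standard Brownian motion and $\sigma>0$ is known.

A *controller* is a progressively measurable causal map from continuous paths $Y$ to locally bounded inputs $U$, such that (2), (3) have a solution on $[0,\infty)$ for every $\theta\in\Theta$. The closed-loop law is denoted by $\mathbb P_\theta$.

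### B. Control objective

Fix a risk $\delta\in(0,1)$ and a recovery time $\bar t\in(0,\bar D]$.

**Definition 1.** A controller is *$\delta$-safe* if
$$\mathbb P_\theta\big(e(t)\ge0\text{ for all }t\ge D+\bar t\big)\ge1-\delta\qquad\text{for every }\theta\in\Theta.$$

The constraint $e\le0$ is handled by changing the signs of $e$, $U$ and $w$. The objective is to make $e(t)$ as small as $\delta$-safety permits.

Let $q_w$ be the monic polynomial of least degree with $q_w(\partial)w=0$. Put $q_*=\operatorname{lcm}(q_r,q_w)$, which divides $q$. Define
$$\alpha=\alpha(p)=\max\big(\{0\}\cup\{\operatorname{Re}\lambda:p(\lambda)=0\}\big),\qquad \nu=m-\deg q_*. \tag{4}$$
Thus $\nu$ is the unused order of the exosystem, and $\nu\ge2$ means that it could generate one more sinusoid. We will show that the optimal rate is
$$\rho_\theta(t)=\begin{cases}\sqrt{\alpha\log t},&\alpha>0,\\[2pt] \sqrt{(\log t)/t},&\alpha=0,\ \nu\ge2,\\[2pt] \sqrt{(\log\log t)/t},&\alpha=0,\ \nu\le1.\end{cases} \tag{5}$$

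## III. Control Design Using Noisy Output Data

The controller works in stages. In each stage it steers the error to a positive margin carrying a small ripple. The resulting data predict the error over the next stage, and the response to the ripple locates the poles well enough for the next correction. Stages double in length as long as the estimated poles allow it.

Throughout, let
$$\kappa=\max\{1,\bar D\max_\Theta\alpha\},\qquad N=2n^2+2n+3m+1.$$

### A. Prediction from Fourier coefficients

For a window $[\tau,\tau+T]$ and $j\in\mathbb Z$, define
$$F_j(f)=\frac1T\int_\tau^{\tau+T}e^{-(\kappa+5+2\pi\mathrm ij)(t-\tau)/T}f(t)\,\mathrm dt. \tag{6}$$
Note that $|F_j(f)|$ is at most the supremum of $|f|$ on the window. To a frequency $\omega$ we attach the block of indices
$$\mathcal B_T(\omega)=\lfloor\omega T/2\pi\rfloor+\{1,\dots,N\}.$$
Call $\lambda\in\mathbb C$ *$T$-persistent* if $T(\operatorname{Re}\lambda)^2\le|\operatorname{Im}\lambda|$.

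**Lemma 1.** Let $Q(\partial)f=0$ on $[\tau,\infty)$, where $Q$ is monic, $\deg Q\le N$, and its roots satisfy $\operatorname{Re}\lambda\le(\kappa+3)/T$ and $|\lambda|+1/T\le R$. Suppose that $|F_j(f)|\le\varepsilon$ for $j\in\mathcal B_T(0)$, and for $j\in\mathcal B_T(\operatorname{Im}\lambda)$ whenever $\lambda$ is a $T$-persistent root. Let $\Gamma$ be a set of roots at distance greater than $2/T$ from all remaining roots. Then
$$|\partial^lf_\Gamma(t)|\le CR^l\varepsilon,\qquad t\in[\tau+T,\tau+11T],\quad l\ge0.$$
In particular, this holds for $f$ itself.

*Proof.* See Appendix B. ∎

### B. Probing the unknown poles

Let $T\ge\bar D$, and let $p$ be real and monic of degree $n$ with $\alpha(p)\le\kappa/T$. For a real polynomial $u$ of degree less than $n$, put
$$\|u\|_{p,T}=\sup_{\operatorname{Re}s\ge(\kappa+1)/T}|u(s)/p(s)|.$$
Set $\ell(\lambda)=1/T+\max\{0,-\operatorname{Re}\lambda\}$. Let $O(p,T)$ be the union of the open discs of radius $\ell(\lambda)/8$ centered at the roots $\lambda$ of $p$. Then
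$$O(p,T)\subset\{\operatorname{Re}s<\alpha(p)+1/(8T)\}. \tag{7}$$
The set of probing exponents, which has at most $n^2$ elements, is
$$\Pi(p,T)=\Big\{\tfrac1T\Big[\kappa+3+2\pi\mathrm i\Big(\big\lfloor\tfrac{T|\operatorname{Im}\lambda|}{2\pi}\big\rfloor+j\lceil T\ell(\lambda)\rceil\Big)\Big]:\ p(\lambda)=0,\ 1\le j\le n\Big\}. \tag{8}$$

**Lemma 2.** For such $p$, $T$ and $u$, the following hold.

a) $\|u\|_{p,T}\le C\max_{\xi\in\Pi(p,T)}|u(\xi)/p(\xi)|$.

b) If $\alpha(p)\le\kappa/(2T)$, then $\|u\|_{p,2T}\le C\|u\|_{p,T}$.

c) The impulse response $g$ of $u/p$ satisfies $\int_0^{5T}|g|\,\mathrm dt\le C\|u\|_{p,T}$.

d) If $\|u\|_{p,T}\le1/C$, then all roots of $p+u$ lie in $O(p,T)$.

*Proof.* See Appendix C. ∎

The points (8) are bounded uniformly over $\Theta$ and $T\ge\bar D$. Fix $R$ such that $|\lambda|+1/\bar D\le R$ for all these points and for all roots of $pq$ over $\Theta$.

### C. Data-driven safe control

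The design parameters are $L\ge1$ and $M\ge1$. Put $\vartheta=e^{-14(\kappa+3)}/(4n^2)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

**1) Start-up.** Set $t_1=2\bar D$, $T_1=\bar D$, $a_1=M$ and $\varsigma_0=\sigma\sqrt{2t_1\log(4/\delta)}$. Define $U_0(t)=Me^{4nRt}$ for $t\ge0$, and apply it on $[0,t_1]$.

Let $\hat Y$ be the first element of a fixed dense sequence in $C[0,t_1]$ that is within $\varsigma_0$ of $Y$. Put
$$\Theta_1=\Big\{\theta'\in\Theta:\ \sup_{t\le t_1}\Big|\hat Y(t)-\int_0^te_{\theta'}[U_0]\Big|\le2\varsigma_0\Big\}. \tag{9}$$
If this set is empty, take $\Theta_1=\Theta$.

**2) Input in stage $k\ge1$.** The stage ends at $t_{k+1}=t_k+4T_k$. Choose any $\theta_k\in\Theta_k$, with associated $p_k,b_k,D_k,q_k,w_k$, and let $\Pi_k=\Pi(p_k,T_k)$. The target error is
$$\psi_k(t)=a_k\Big(1+\vartheta\sum_{\xi\in\Pi_k}\operatorname{Re}e^{\xi(t-t_k)}\Big).$$
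On $[t_k,t_k+14T_k]$ it satisfies
$$\tfrac34a_k\le\psi_k\le\tfrac54a_k,\qquad|\partial^l\psi_k|\le\tfrac54R^la_k. \tag{10}$$
With $\chi_k(t)=\chi((t-t_k)/T_k)$, define
$$\varphi_k=\chi_k\,\big(\psi_k-e_{\theta_k}[U_{k-1}]\big),\qquad U_k(t)=U_{k-1}(t)+\frac{(p_k(\partial)\varphi_k)(t+D_k)}{b_k}. \tag{11}$$
The function $U_k$ is a plan for all future time, and it is applied on $[t_k,t_{k+1}]$. It agrees with $U_{k-1}$ up to time $t_k$, because $D_k\le\bar D\le T_k$.

**3) Measurement.** Let $\mathcal F_k$ consist of $0$ and the imaginary parts of all $T_k$-persistent roots of $p'q'$, for $\theta'\in\Theta_k$. Let $\mathcal N_k$ be the number of distinct blocks $\mathcal B_{T_k}(\omega)$ with $\omega\in\mathcal F_k$. Let $J_k$ be the union of these blocks and of the blocks $\mathcal B_{T_k}(\pm\operatorname{Im}\xi)$, $\xi\in\Pi_k$. Then
$$|J_k|\le N^2\mathcal N_k,\qquad\mathcal N_k\le2+RT_k. \tag{12}$$
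The noise threshold is
$$\varsigma_k=2\sigma\sqrt{\frac{\log(16N^2\mathcal N_kk^2/\delta)}{T_k}}. \tag{13}$$

Write $F_{k,j}$ for (6) on the window $I_k=[t_k+3T_k,t_{k+1}]$. For $j\in J_k$, compute this coefficient with $\mathrm dY$ in place of $f\,\mathrm dt$, which is possible pathwise by integration by parts. Round the result to a nearest point $\hat Y_{k,j}$ of the lattice $(a_k/L)(\mathbb Z+\mathrm i\mathbb Z)$.

**4) Update.** Put
$$\Theta_{k+1}=\big\{\theta'\in\Theta_k:\ |F_{k,j}(e_{\theta'}[U_k])-\hat Y_{k,j}|\le2a_k/L\ \text{ for all }j\in J_k\big\}, \tag{14}$$
or $\Theta_{k+1}=\Theta_k$ if this set is empty. Finally, set
$$T_{k+1}=\begin{cases}2T_k,&\text{if }\alpha(p')\le\kappa/(2T_k)\text{ for all }\theta'\in\Theta_{k+1},\\T_k,&\text{otherwise},\end{cases}\qquad a_{k+1}=\max\{a_k/2,\,L\varsigma_{k+1}\}. \tag{15}$$

### D. Properties of the closed loop

**1) Well-posedness.** By the choice of $\kappa$ and by (15), $\alpha(p')\le\kappa/T_k$ on $\Theta_k$. Hence $\Pi_k$ is defined. Equations (2) and (11) give
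$$e_{\theta_k}[U_k]=(1-\chi_k)e_{\theta_k}[U_{k-1}]+\chi_k\psi_k, \tag{16}$$
$$U_k(t)=\frac{(p_k(\partial)\psi_k-w_k)(t+D_k)}{b_k},\qquad t\ge t_k+2T_k. \tag{17}$$
Put $\pi_k(s)=s\prod_{\xi\in\Pi_k}(s-\xi)(s-\bar\xi)$. By (17), every model $\theta'$ satisfies
$$(p'q'q_k\pi_k)(\partial)\,e_{\theta'}[U_k]=0\qquad\text{on }[t_k+3T_k,\infty). \tag{18}$$
In particular, $\varphi_{k+1}$ is smooth, as is $\varphi_1$. The number of exponents in (18) does not grow with $k$.

Because of rounding, each stage has only countably many possible histories, so all choices are measurable. Each stage lasts at least $4\bar D$. The controller and the closed-loop solution are therefore uniquely defined for all time.

We require $M\ge L\varsigma_1$ for all values of $\mathcal N_1$ allowed by (12). Since $\mathcal F_{k+1}\subset\mathcal F_k$ and $T_{k+1}\in\{T_k,2T_k\}$, we have $\mathcal N_{k+1}\le2\mathcal N_k$. Hence $\varsigma_{k+1}\le2\varsigma_k$, and
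$$a_k\ge L\varsigma_k,\qquad a_k/2\le a_{k+1}\le2a_k. \tag{19}$$

**2) The good event.** From now on $\theta$ is the true model. Let $\mathcal E$ be the event that $\sigma|W|\le\varsigma_0$ on $[0,t_1]$ and that, for every $k$, the noise in each coefficient measured in stage $k$ has modulus at most $\varsigma_k$.

The first condition fails with probability at most $2e^{-\varsigma_0^2/(2\sigma^2t_1)}=\delta/2$. Given the past at $t_k$, the real and imaginary parts of each coefficient noise are centered Gaussian with variance at most $\sigma^2/T_k$. Stage $k$ thus fails with conditional probability at most
$$4|J_k|e^{-\varsigma_k^2T_k/(4\sigma^2)}\le\delta/(4k^2).$$
Consequently $\mathbb P_\theta(\mathcal E)\ge1-\delta$. On $\mathcal E$, equations (9), (14) and (19) give $\theta\in\Theta_k$ for every $k$.

**3) Selection of the design parameters.** For small constants $\eta$ and $\zeta$, we propagate two estimates:
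$$\|p'-p\|_{p,T_k}\le\eta\quad\text{for all }\theta'\in\Theta_k, \tag{A$_k$}$$
$$|e_\theta[U_k]-\psi_k|\le\zeta a_k\quad\text{on }I_k. \tag{B$_k$}$$

**Lemma 3.** Fix $\eta,\zeta>0$ and $L\ge1$. If $M$ exceeds a threshold independent of $\theta$, then on $\mathcal E$ the estimates (A$_1$), (B$_1$) hold, and
$$|b'/b''-1|\le\frac1{4L},\qquad R|D'-D''|\le\frac1{4L}\qquad\text{for all }\theta',\theta''\in\Theta_1. \tag{20}$$
Moreover, $e\ge e_\theta[0]$ on $[0,t_1]$, and $0<e\le K$ on $[D+\bar t,t_2]$.

*Proof.* See Appendix D. ∎

**Lemma 4.** There are $\zeta,\eta,L$, depending only on $n,m,\kappa$, such that the following holds on $\mathcal E$ when $M$ is chosen by Lemma 3. For every $k\ge1$, (A$_k$) and (B$_k$) hold, and the roots of $p'$ lie in $O(p,T_k)$ for all $\theta'\in\Theta_k$. For $k\ge2$, $t\in[t_k,t_{k+1}]$ and $\theta'\in\Theta_k$,
$$a_k/8\le e(t)\le5a_k, \tag{21}$$
$$|U_{k-1}(t)+w'(t+D')/b'|+|U_k(t)-U_{k-1}(t)|\le Ka_k. \tag{22}$$

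*Proof.* See Appendix E. ∎

We fix these parameters from now on.

**4) Size of the margin.** Work on $\mathcal E$. If $\alpha\le\kappa/(4T_k)$, then Lemma 4 and (7) give $\alpha(p')\le\kappa/(2T_k)$ on $\Theta_k$, so the window doubles. Hence either $T_k=2^{k-1}\bar D$, in which case $t_{k+1}\le8T_k$, or $\alpha T_k>1/4$. In both cases,
$$1/T_k\le8(\alpha+1/t),\qquad t\in[t_k,t_{k+1}]. \tag{23}$$
Unrolling (15) and using $T_j\ge2^{j-k}T_k$ for $j\le k$, we obtain
$$a_k\le2^{1-k}M+2L\sigma\sqrt{\frac{\log\big(16N^2k^2\max_{j\le k}\mathcal N_j/\delta\big)}{T_k}}. \tag{24}$$
If $\alpha=0$, then $T_k=2^{k-1}\bar D$ and $t_k=4T_k-2\bar D$, and (12), (24) show that $a_k\to0$.

The next lemma separates the two convergent regimes.

**Lemma 5.** If $\alpha=0$ and $\nu\le1$, then $\sup_k\mathcal N_k<\infty$ on $\mathcal E$.

*Proof.* See Appendix F. ∎

### E. Result with the controller under noise

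**Theorem 1.** Let Assumption 1 hold, and let $\sigma>0$, $\delta\in(0,1)$ and $\bar t\in(0,\bar D]$. For every $\theta\in\Theta$, the closed loop formed by (2), (3) and the controller of Sec. III-C has the following properties, simultaneously with probability at least $1-\delta$.

1) $e(t)\ge e_\theta[0](t)$ on $[0,D+\bar t]$, and $e(t)>0$ for all $t\ge D+\bar t$. In particular, the controller is $\delta$-safe.

2) For all $t\ge2\bar D$,
$$e(t)\le\frac Kt+C\sigma\sqrt{\Big(\alpha+\frac1t\Big)\log(Kt)}.$$

3) $\displaystyle\limsup_{t\to\infty}e(t)/\rho_\theta(t)\le C\sigma$.

4) $|Z(t)|+|U(t)+w(t+D)/b|=O(\rho_\theta(t))$ as $t\to\infty$.

The constant $C$ depends only on $n$, $m$ and $\kappa$.

*Proof.* Work on $\mathcal E$.

1) Combine Lemma 3 with (21).

2) On $[t_1,t_2]$, use Lemma 3. For $t\in[t_k,t_{k+1}]$ with $k\ge2$, the construction gives $T_k\le t$, $k\bar D\le t$ and $t\le2^{k+2}\bar D$. The first term of (24) is therefore at most $K/t$. By (12), the logarithm in (24) is at most $3\log(Kt)$. Now apply (21) and (23).

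3) In the first two cases of (5), this follows from property 2. In the third case, $k\le1+\log_2(t/\bar D)$ on $[t_k,t_{k+1}]$. By Lemma 5, the logarithm in (24) is at most $2\log\log t+O(1)$. Equations (21) and (23) give the claim with $C=40L$.

4) The preceding arguments show that $a_k=O(\rho_\theta(t))$ on $[t_k,t_{k+1}]$. The bound on $U$ is (22) with $\theta'=\theta$. By (2), (19) and (21), both $e$ and $p(\partial)e$ are then $O(a_k)$ on $[t_k,t_{k+1}]$ for $k\ge3$. Observability of the companion system on intervals of length $\bar D$ gives $|Z|=O(a_k)$. ∎

**Remark 1.** Suppose that the free response $e_\theta[0]$ is positive on $[0,D]$ for every $\theta\in\Theta$. By compactness, it is positive on $[0,D+\bar t]$ for some common $\bar t$. Property 1 then gives safety from time zero. When $\alpha=0$, property 4 says that the state and input converge to the zero-error steady state, even if that steady state contains ramps.

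## IV. Limits of Safe Output Regulation

### A. Perturbations hidden by the noise

**Definition 2.** A model $\theta$ is *interior* if there is $\epsilon>0$ such that $(p,b,D,q',z',v')\in\Theta$ whenever $q'\in\mathcal Q$ and $|z'-z|+|v'-v|<\epsilon$.

Thus the initial conditions are locally uncertain, and the disturbance frequencies are known only through the bound $\Omega$. The plant and the delay may be known exactly.

Call a function $h$ *admissible* at $\theta$ if some $\theta'\in\Theta$ with the same delay satisfies $e_{\theta'}[U]=e_\theta[U]-h$ for all $U$. At an interior model, $h$ is admissible provided that
$$(pq')(\partial)h=0\quad\text{and}\quad q'(\partial)w=0\quad\text{for some }q'\in\mathcal Q, \tag{25}$$
and that $|\partial^lh(0)|$ is sufficiently small for $0\le l<n+m$. To see this, take $w'=w-p(\partial)h$ and $z'=z-(\partial^lh(0))_{l<n}$.

**Lemma 6.** Consider a $\delta$-safe controller. Let $h_1,\dots,h_k$ be admissible at $\theta$, and let $\tau_1,\dots,\tau_k\ge D+\bar t$. Suppose that, for some $\gamma,\varrho\in(0,1)$,
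$$\gamma_{jl}:=\frac1{\sigma^2}\int_0^{\min(\tau_j,\tau_l)-D}h_jh_l\,\mathrm dt\quad\text{satisfies}\quad|\gamma_{jl}|\le\gamma\varrho^{|j-l|}\log k. \tag{26}$$
Then
$$\mathbb P_\theta\big(e(\tau_j)<h_j(\tau_j)\text{ for all }j\big)\le\delta+\sqrt{\frac{2k^{\gamma-1}}{1-\varrho}}.$$

*Proof.* See Appendix G. ∎

### B. Result for arbitrary safe controllers

**Theorem 2.** Let Assumption 1 hold. For every $\delta$-safe controller and every interior model $\theta$, with probability at least $1-\delta$,
$$\limsup_{t\to\infty}\frac{e(t)}{\rho_\theta(t)}\ge c_\theta\sigma,\qquad c_\theta=\begin{cases}\sqrt2\,e^{\alpha D},&\alpha>0,\\ \sqrt2,&\alpha=0,\ \nu\ge2,\\ 1,&\alpha=0,\ \nu\le1.\end{cases}$$

*Proof.* Fix $0<c<c_\theta$. For each large $k$, we choose $h_j$ and $\tau_j$, $1\le j\le k$, as follows.

1) Suppose $\alpha>0$, and let $\lambda$ be a root of $p$ with real part $\alpha$. Take
$$\tau_j=k+j,\qquad h_j(t)=c\sigma\sqrt{\alpha\log k}\;\operatorname{Re}e^{\lambda(t-\tau_j)}.$$
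Then (25) holds with $q'=q$, and integration gives
$$|\gamma_{jl}|\le\tfrac12c^2e^{-2\alpha D}e^{-\alpha|j-l|}\log k.$$

2) Suppose $\alpha=0$ and $\nu\ge2$. The real polynomial $q/q_*$ divides $q_d$ and has a factor $s^2+\omega_0^2$, possibly with $\omega_0=0$. Replacing this factor of $q$ by $s^2+\omega^2$, for any $\omega\in[0,\Omega]$, gives $q'\in\mathcal Q$ with $q'(\partial)w=0$. Hence (25) holds for
$$\tau_j=\tau:=D+\frac{2\pi k}\Omega,\qquad h_j(t)=c\sigma\sqrt{\frac{\log k}\tau}\,\cos\frac{\Omega j(t-\tau)}k.$$
These functions are orthogonal on $[0,\tau-D]$, and $\gamma_{jj}\le\frac12c^2\log k$.

3) Suppose $\alpha=0$ and $\nu\le1$, and let $\mathrm i\omega$ be any root of $q$. Take
$$\tau_j=4^{k+j},\qquad h_j(t)=c\sigma\sqrt{\frac{\log k}{\tau_j}}\,\cos\omega(t-\tau_j).$$
Then (25) holds with $q'=q$, and $|\gamma_{jl}|\le c^22^{-|j-l|}\log k$.

In each case the derivatives of $h_j$ at zero tend to zero as $k\to\infty$, uniformly in $j$. Thus the $h_j$ are admissible for large $k$. Condition (26) holds with $\gamma,\varrho<1$ independent of $k$. Moreover, $\min_j\tau_j\to\infty$, and $h_j(\tau_j)/\rho_\theta(\tau_j)\to c\sigma$ uniformly in $j$.

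If $\limsup e/\rho_\theta<c\sigma$, the event in Lemma 6 therefore occurs for all large $k$. By Fatou's lemma, this has probability at most $\delta$. Let $c\uparrow c_\theta$. ∎

Since $c_\theta\ge1$, the two theorems place the optimal error envelope at every interior model between $\sigma\rho_\theta$ and $C\sigma\rho_\theta$. They also give a solvability criterion.

**Corollary 1.** Let Assumption 1 hold, let $\delta<1/2$, and let $\theta$ be interior. A $\delta$-safe controller with $\mathbb P_\theta(e(t)\to0)\ge1-\delta$ exists if and only if $p$ has no root in the open right half-plane.

*Proof.* If $\alpha=0$, use Theorem 1. If $\alpha>0$, Theorem 2 shows that $e$ is bounded with probability at most $\delta<1-\delta$. ∎

**Remark 2.** A positive risk is necessary for convergence at an interior model. Suppose $\delta=0$. The laws $\mathbb P_{\theta'}$ are equivalent on finite horizons (Appendix G), so $e(\tau)\ge h(\tau)$ almost surely for every admissible $h$ and $\tau\ge D+\bar t$. Taking $h=a\cos\omega(t-\tau)$, with $q(\mathrm i\omega)=0$ and a small fixed $a>0$, gives $e(\tau)\ge a$.

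## V. Application in Safe Vehicle Platooning

In the platoon of [1], $e$ is, up to sign, the excess of the vehicle spacing over its safe value. The model has
$$p=s(s-a),\quad a\in[-2,0],\qquad q_r=s^2(s^2+1),\qquad q_d=s^2+\omega^2,\quad\omega\in[0,1].$$
Take for $\Theta$ a compact product set containing the bounds of [1], with ranges of $z$ and $v$ large enough that the models below are interior.

Every plant in this set has $\alpha=0$, so $\kappa=1$. Theorem 1 therefore gives safe convergence, with probability at least $1-\delta$, from a noisy spacing measurement alone. The constant $C$ is independent of the bounds on mass, damping and delay.

If $d_1$ denotes the first disturbance state, its contribution to $w$ is $[(\partial-a)(\partial+1)+\partial]d_1$. At $s=\mathrm i\omega$, this multiplier has imaginary part $\omega(2-a)$, which is nonzero for $\omega>0$.

**Case 1: The disturbance is present.** For the values in [1], $\omega=1/2$ and $d_1\not\equiv0$. Then $\nu=0$, and the optimal envelope of the excess spacing is of order $\sigma\sqrt{(\log\log t)/t}$.

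**Case 2: The disturbance is absent.** Now $q_*=q_r$ and $\nu=2$, so the optimal envelope is of the larger order $\sigma\sqrt{(\log t)/t}$.

Hence the gap can be closed at a faster rate when the disturbance is present. An observed sinusoid reveals the only unknown frequency. When none is observed, the vehicle must keep a margin against a faint sinusoid at every possible frequency.

## VI. Conclusion and Future Work

For strict-feedback linear systems with compact uncertainty and white measurement noise, the optimal rate of safe regulation at an interior model is determined by the unstable growth rate of the plant and the unused order of the exosystem. One error-feedback controller attains it without knowing either quantity or the delay. Sharp constants, efficient implementation, input bounds, process noise and plants with zeros are not treated here.

## Appendix

### A. An interpolation inequality

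Let $P$ and $Q\ne0$ be polynomials with $\deg P<d$ and $\deg Q\le d$. Let $s$ be at distance at least $\ell>0$ from every root of $Q$. Let $s_1,\dots,s_d$ be nonroots of $Q$, at mutual distances at least $\ell$, with $|s_j-s|\le\Lambda\ell$. Then
$$\Big|\frac{P(s)}{Q(s)}\Big|\le d\,\Lambda^{d-1}(1+\Lambda)^d\max_j\Big|\frac{P(s_j)}{Q(s_j)}\Big|. \tag{27}$$
Indeed, each Lagrange basis polynomial has modulus at most $\Lambda^{d-1}$ at $s$, and factoring $Q$ gives $|Q(s_j)/Q(s)|\le(1+\Lambda)^d$.

### B. The proof of Lemma 1

After translating and rescaling time, we may take $\tau=0$ and $T=1$. Put
$$g(t)=f(t)-e^{-(\kappa+5)}f(t+1).$$
Its Laplace transform is $\hat g=P/Q$ with $\deg P<\deg Q$. At $s_j=\kappa+5+2\pi\mathrm ij$, the contributions of $f$ on $[1,\infty)$ cancel, so $\hat g(s_j)=F_j(f)$.

Let $O$ be the union of the open unit discs centered at the points of $\Gamma$. Its closure contains no other root of $Q$, and its boundary has length at most $2\pi N$. A boundary point $s$ is at distance exactly $1$ from some $\lambda\in\Gamma$, and at distance at least $1$ from all roots.

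If $\lambda$ is persistent, use the block $\mathcal B_1(\operatorname{Im}\lambda)$. Otherwise $|\operatorname{Im}\lambda|<(\operatorname{Re}\lambda)^2$, and we use $\mathcal B_1(0)$. In both cases the $N$ nodes $s_j$ of the block lie within $C(1+|\operatorname{Re}\lambda|)^2$ of $s$. By (27),
$$|\hat g(s)|\le C\varepsilon(1+|\operatorname{Re}\lambda|)^{4N}.$$
For $t\ge1$, we also have
$$|e^{st}|\le e^{(\operatorname{Re}\lambda+1)t}\le e^{(\kappa+4)t}e^{\operatorname{Re}\lambda-\kappa-3}.$$
The function $(1+|y|)^{4N}e^{y-\kappa-3}$ is bounded by $C$ for $y\le\kappa+3$. Since $|s|\le R$, the residue theorem gives
$$|\partial^lg_\Gamma(t)|=\Big|\frac1{2\pi\mathrm i}\oint s^l\hat g(s)e^{st}\,\mathrm ds\Big|\le CR^l\varepsilon\,e^{(\kappa+4)t},\qquad t\ge1,$$
where the integral is over the boundary of $O$.

Finally, telescoping gives $f_\Gamma(t)=\sum_{j\ge0}e^{-(\kappa+5)j}g_\Gamma(t+j)$. Summing the last bound for $1\le t\le11$ proves the lemma. ∎

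### C. The proof of Lemma 2

Write $O=O(p,T)$ and $\Pi=\Pi(p,T)$. We first prove
$$\sup_{s\notin O}|u(s)/p(s)|\le C\max_{\xi\in\Pi}|u(\xi)/p(\xi)|\le C\|u\|_{p,T}. \tag{28}$$
The second inequality is immediate. For the first, $u/p$ vanishes at infinity, so the maximum principle reduces the claim to boundary points $s$ of $O$.

Such a point satisfies $|s-\lambda|=\ell(\lambda)/8$ for some root $\lambda$. By conjugation symmetry we may assume $\operatorname{Im}\lambda\ge0$. Since $\ell$ is 1-Lipschitz, every root $\mu$ of $p$ satisfies
$$8|s-\mu|\ge\ell(\mu)\ge\tfrac78\ell(\lambda)-|s-\mu|.$$
Hence $|s-\mu|\ge\ell(\lambda)/11$. The $n$ points of (8) attached to $\lambda$ are at mutual distances at least $\ell(\lambda)$ and lie within $C\ell(\lambda)$ of $s$. Inequality (27) now gives (28).

By (7), the half-planes defining the left sides of a) and b) are disjoint from $O$. Both statements follow from (28). Statement d) follows as well, because then $|u|<|p|$ outside $O$.

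For c), every point of the circle centered at $\lambda$ satisfies $\operatorname{Re}s\le(\kappa+1)/T-7\ell(\lambda)/8$. Integrating $e^{st}u(s)/p(s)$ over the boundary of $O$ and using (28), we obtain
$$|g(t)|\le C\|u\|_{p,T}\,e^{(\kappa+1)t/T}\sum_{p(\lambda)=0}\ell(\lambda)e^{-7\ell(\lambda)t/8}.$$
Integration over $[0,5T]$ completes the proof. ∎

### D. The proof of Lemma 3

Write $e_\theta[U_0]=e_\theta[0]+My_\theta$. The Laplace transform of $y_\theta$ is $be^{-sD}/((s-\Lambda)p(s))$, where $\Lambda=4nR$.

*Positivity.* Expand $1/p(s)=\sum_{j\ge0}c_js^{-n-j}$, with real coefficients and $c_0=1$. Since the roots of $p$ have modulus at most $R$,
$$\sum_{j\ge1}|c_j|\Lambda^{-j}\le(1-R/\Lambda)^{-n}-1\le\tfrac13.$$
The coefficient of $s^{-n-1-l}$ in $1/((s-\Lambda)p(s))$ is $\Lambda^l\sum_{j\le l}c_j\Lambda^{-j}$, which is therefore positive. Termwise inversion gives
$$y_\theta=0\ \text{ on }[0,D],\qquad y_\theta(t)\ge b(t-D)^n/n!\ \text{ for }t\ge D. \tag{29}$$
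The free responses are uniformly bounded on finite intervals, and $\min_\Theta b>0$. This proves the claims about $e$ on $[0,t_1]$ for large $M$.

*Identification.* The map $(p,b,D)\mapsto\int_0^{\cdot}y_\theta\in C[0,t_1]$ is continuous. It is also injective. Indeed, (29) determines $D<t_1$. Analytic continuation then determines $y_\theta$ on $[D,\infty)$, and its Laplace transform determines $b$ and the monic polynomial $p$. By compactness, the inverse map is uniformly continuous.

On $\mathcal E$, (9) shows that any two models in $\Theta_1$ have images at distance $O(1/M)$. Hence the diameter of $\Theta_1$ in the coordinates $(p,b,D)$ tends to zero as $M\to\infty$, uniformly over $\theta$ and $\mathcal E$. This gives (20). It also gives $\sup_{\Theta_1}\|p'-p\|_{p,T_1}\to0$, and hence (A$_1$), because $|p(s)|/(1+|s|)^n$ has a uniform positive lower bound on $\operatorname{Re}s\ge(\kappa+1)/\bar D$.

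*The first correction.* For any $k\ge1$, put $\Delta_k=e_\theta[U_k]-e_{\theta_k}[U_k]$, and let $g_k$ be the impulse response of $(p_k-p)/p$. By linearity and (11),
$$\Delta_k(t)=\big(e_\theta[U_{k-1}]-e_{\theta_k}[U_{k-1}]\big)(t)+\frac b{b_k}(\varphi_k+g_k*\varphi_k)(t+D_k-D)-\varphi_k(t). \tag{30}$$
The functions $\varphi_1/M$ and $\partial\varphi_1/M$ are bounded on $[0,t_2+\bar D]$, uniformly in $M\ge1$ and in the models. The preceding paragraph and Lemma 2 c) therefore give $\Delta_1/M\to0$ uniformly on $[t_1,t_2]$.

By (10), (16) and (29), $e_{\theta_1}[U_1]/M$ lies between two fixed positive constants on $[t_1,t_2]$ for large $M$. Also, $e_{\theta_1}[U_1]=\psi_1$ on $I_1$. This proves (B$_1$) and the remaining bounds on $e$. ∎

### E. The proof of Lemma 4

Assume (A$_k$) and (B$_k$), with $\eta\le1/2$. The constants $C$ below do not depend on $\zeta$, $\eta$, $L$ or $M$.

*Step 1: Prediction.* Let $\theta'\in\Theta_{k+1}$, and put $f=e_{\theta'}[U_k]-e_\theta[U_k]$. By (18), the polynomial $Q=pp'qq'q_k\pi_k$ annihilates both $f$ and $e_\theta[U_k]-\psi_k$ on $[t_k+3T_k,\infty)$. Its degree is at most $N$, its roots have real parts at most $(\kappa+3)/T_k$, and $J_k$ contains all the blocks required by Lemma 1.

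By (14), $|F_{k,j}(f)|\le4a_k/L$ for $j\in J_k$. By (B$_k$), all coefficients of $e_\theta[U_k]-\psi_k$ have modulus at most $\zeta a_k$. Lemma 1 gives
$$|\partial^lf|\le CR^la_k/L,\qquad|\partial^l(e_\theta[U_k]-\psi_k)|\le CR^l\zeta a_k \tag{31}$$
on the interval
$$H=[t_{k+1},t_{k+1}+5T_{k+1}]\subset[t_{k+1},t_{k+1}+10T_k].$$
Fix $\zeta\le1/8$ with $C\zeta\le1/8$ in (31), and require $C/L\le1/8$. Together with (10), this gives
$$a_k/2\le e_{\theta'}[U_k]\le2a_k,\qquad|\partial^le_{\theta'}[U_k]|\le2R^la_k\qquad\text{on }H. \tag{32}$$

*Step 2: Refinement of the poles.* Each $\xi\in\Pi_k$ is a simple root of $Q$ at distance at least $3/T_k$ from the others. Write $G_\theta(s)=be^{-sD}/p(s)$. By (17),
$$f_{\{\xi\}}(t)=\frac{\vartheta a_k}2\,\frac{G_{\theta'}(\xi)-G_\theta(\xi)}{G_{\theta_k}(\xi)}\,e^{\xi(t-t_k)}.$$
Lemma 1 with $\Gamma=\{\xi\}$ yields
$$|G_{\theta'}(\xi)-G_\theta(\xi)|\le\frac CL|G_{\theta_k}(\xi)|.$$

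By (A$_k$), both $p'(\xi)/p(\xi)$ and $p_k(\xi)/p(\xi)$ lie within $1/2$ of $1$. By (20), the number $\beta=(b'/b)e^{-\xi(D'-D)}$ lies within $1/L$ of $1$, and the same holds with $\theta_k$ in place of $\theta'$. Thus $|G_{\theta_k}(\xi)|\le4|G_\theta(\xi)|$, and
$$\Big|\frac{p'(\xi)}{p(\xi)}-1\Big|\le\Big|\frac{p'(\xi)}{p(\xi)}\Big|\,\Big|1-\frac{G_{\theta'}(\xi)}{G_\theta(\xi)}\Big|+|\beta-1|\le\frac CL.$$

It follows that $|(p'-p)/p_k|\le C/L$ on $\Pi_k$. Lemma 2 a) gives $\|p'-p\|_{p_k,T_k}\le C/L$. On the half-plane defining this norm, (A$_k$) gives $|p_k|\le\frac32|p|$, so $\|p'-p\|_{p,T_k}\le C/L$.

If the window doubles, then $\alpha(p)\le\kappa/(2T_k)$ because $\theta\in\Theta_{k+1}$, and Lemma 2 b) applies. In either case,
$$\|p'-p\|_{p,T_{k+1}}\le C/L.$$
This proves (A$_{k+1}$) provided that $C/L\le\eta$.

*Step 3: Safety of the next correction.* The function $\varphi_{k+1}$ vanishes before $t_{k+1}+T_{k+1}$. By (10), (19) and (32),
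$$|\partial^l\varphi_{k+1}|\le CR^la_k\qquad\text{on }H,\quad0\le l\le n. \tag{33}$$
Apply (30) with index $k+1$ and $t\in[t_{k+1},t_{k+2}]$. Its first term is bounded by (31). The convolution is bounded by (A$_{k+1}$), Lemma 2 c) and (33). The errors in gain and delay are bounded by (20) and (33). Hence
$$|\Delta_{k+1}|\le C(\eta+1/L)a_k\le\zeta a_{k+1},$$
provided that $C(\eta+1/L)\le\zeta/2$.

By (10), (16), (19) and (32), $e_{\theta_{k+1}}[U_{k+1}]$ lies in $[a_{k+1}/4,4a_{k+1}]$ throughout this stage. It equals $\psi_{k+1}$ on $I_{k+1}$. This proves (B$_{k+1}$) and (21) with index $k+1$. The bound (22) with index $k+1$ follows from (11), (32), (33) and the identity
$$b'U_k(t)+w'(t+D')=\big(p'(\partial)e_{\theta'}[U_k]\big)(t+D').$$

*Step 4: Choice of constants.* Step 1 fixes $\zeta$. Next choose $\eta\le1/2$ so that Lemma 2 d) applies and $C\eta\le\zeta/4$ in Step 3. Then choose $L$ to meet the requirements of Steps 1–3. These choices depend only on $n,m,\kappa$. Finally, choose $M$ by Lemma 3, which starts the induction. The location of the roots follows from (A$_k$) and Lemma 2 d). ∎

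### F. The proof of Lemma 5

Recall that $T_k\to\infty$, $t_k/T_k\to4$ and $a_k\to0$. It suffices to show that, for large $k$, the set $\mathcal F_k$ lies within $4m/T_k$ of a fixed finite set.

*Plant poles.* Let $\theta'\in\Theta_k$. By Lemma 4, every root $\lambda'$ of $p'$ lies within $\ell(\lambda)/8$ of a root $\lambda$ of $p$. If $\operatorname{Re}\lambda=0$, this distance is at most $1/(8T_k)$. If $\operatorname{Re}\lambda<0$, then for large $k$ we have $\operatorname{Re}\lambda'\le\frac12\operatorname{Re}\lambda$ and $T_k(\operatorname{Re}\lambda')^2>R$. In that case $\lambda'$ is not persistent.

*Active exosystem modes.* Let $\mathrm i\omega$ be a root of $q_w$ of multiplicity $\mu$. We claim that, for all large $k$ and all $\theta'\in\Theta_k$, the polynomial $q'$ has at least $\mu$ roots within $4m/T_k$ of $\mathrm i\omega$, counted with multiplicity.

Suppose that this fails along a subsequence, with models $\theta'\in\Theta_k$ depending on $k$. By (22), the function
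$$f(t)=w(t+D)/b-w'(t+D')/b'$$
is $O(a_k)$ on $[t_k,t_k+T_k]$. It is annihilated by $qq'$.

Let $\Gamma$ be the set of roots of $qq'$ that can be reached from $\mathrm i\omega$ through roots by steps of length at most $2/T_k$. This set lies within $4m/T_k$ of $\mathrm i\omega$, and its distance from the other roots exceeds $2/T_k$. For large $k$, it contains no root of $q$ other than $\mathrm i\omega$. Lemma 1 gives $f_\Gamma=O(a_k)$ on $[t_k+T_k,t_k+2T_k]$.

We can write $e^{-\mathrm i\omega t}f_\Gamma(t)=P(t)-f_k(t)$. Here $P$ is a fixed polynomial of degree $\mu-1$, with leading coefficient $c\ne0$. The function $f_k$ comes from $w'$. It is annihilated by a monic polynomial of degree $\mu-1$ whose roots have modulus at most $4m/T_k$. For $\mu=1$, this means $f_k=0$.

It follows that
$$T_k^{1-\mu}f_k(t_k+T_kx)\to c(4+x)^{\mu-1}\qquad\text{uniformly for }x\in[1,2].$$
The functions on the left solve monic linear differential equations of order $\mu-1$ with bounded constant coefficients. Pass to a subsequence on which the coefficients converge. The limit then solves such an equation in the sense of distributions. This is impossible, since the minimal annihilator of a polynomial of degree $\mu-1$ is $s^\mu$. The claim follows.

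*Remaining modes.* Every $q'$ is divisible by $q_r$. By the claim, the disc of radius $4m/T_k$ about each root of $q_*$ therefore contains at least as many roots of $q'$ as the multiplicity of that root in $q_*$. These discs are disjoint for large $k$, so at most $\nu\le1$ root of $q'$ lies outside them.

The union of the discs is symmetric under conjugation, and $q'$ is real. A single remaining root must thus be real. Since it is also imaginary, it is zero. ∎

### G. The proof of Lemma 6

We use the following form of Girsanov's theorem [22, Theorem 7.7]. Suppose that $\mathrm dY=\phi(t,Y)\,\mathrm dt+\sigma\,\mathrm dW$, where $\phi$ is causal and $\int_0^\tau\phi(t,y)^2\mathrm dt<\infty$ for every continuous path $y$. Then the law of $Y$ on $[0,\tau]$ is equivalent to that of $\sigma W$, with density
$$\exp\Big(\frac1{\sigma^2}\int_0^\tau\phi\,\mathrm dY-\frac1{2\sigma^2}\int_0^\tau\phi^2\,\mathrm dt\Big).$$
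This applies to (3), since $e_\theta[U]$ is continuous for every path.

Let $\theta^j$ be the model associated with $h_j$. On $[0,\tau_j-D]$, the likelihood ratio of $\mathbb P_{\theta^j}$ with respect to $\mathbb P_\theta$ is
$$\mathcal L_j=\exp\Big(\frac1\sigma\int_0^{\tau_j-D}(-h_j)\,\mathrm dW-\frac{\gamma_{jj}}2\Big).$$
Hence $\mathbb E_\theta\mathcal L_j=1$ and $\mathbb E_\theta\mathcal L_j\mathcal L_l=e^{\gamma_{jl}}$.

The event $A_j=\{e_\theta[U](\tau_j)<h_j(\tau_j)\}$ depends only on $Y$ up to time $\tau_j-D$. On this event, the model $\theta^j$ is unsafe at time $\tau_j$. Therefore
$$\mathbb E_\theta[\mathbf 1_{A_j}\mathcal L_j]=\mathbb P_{\theta^j}(A_j)\le\delta.$$
With $\mathcal A=\bigcap_jA_j$ and $\bar{\mathcal L}=k^{-1}\sum_j\mathcal L_j$, we obtain
$$\mathbb P_\theta(\mathcal A)\le\mathbb E_\theta[\mathbf 1_{\mathcal A}\bar{\mathcal L}]+\mathbb E_\theta|\bar{\mathcal L}-1|\le\delta+\sqrt{\operatorname{Var}\bar{\mathcal L}}.$$
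By (26) and convexity, $e^{\gamma_{jl}}-1\le\varrho^{|j-l|}k^\gamma$. Thus
$$\operatorname{Var}\bar{\mathcal L}=\frac1{k^2}\sum_{j,l}(e^{\gamma_{jl}}-1)\le\frac{2k^{\gamma-1}}{1-\varrho},$$
which proves the lemma. ∎
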